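# AnchoRS: Recovering Low-Rank and Sparse Matrices from Frame-by-Frame Compressive Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of an $N_1\times N_2$ matrix $L$ of rank $r$ and a sparse matrix $S$ from $y=\mathcal A(L+S)+e$ when $\mathcal A$ senses each column, or frame, separately. Such operators violate the rank-restricted isometry property assumed in the convergence theorem for SpaRCS. We give a polynomial-time algorithm that halves its error at every iteration, up to a constant multiple of $\|e\|_2$, regardless of the condition number of $L$.

Let $N_1\ge N_2$, let $L$ be $\mu$-incoherent, and let $S$ have at most $K_0$ nonzeros per frame and fill at most a $c/(\mu r)$ fraction of each row and column. Then $O(\mu rN_1/N_2+K_0\log(eN_1/K_0))$ Gaussian or $\pm1$ measurements per frame suffice. So do $O(\mu r(N_1/N_2)\log N_1+K_0\log^2N_1)$ random coefficients per frame of a sign-randomized Hadamard, noiselet or Fourier transform. The corruption fraction and the first count are optimal up to constants. The second count is optimal for the Hadamard transform when $K_0$ is a fixed fractional power of $N_1$.

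## 1 Introduction

A compressive video camera never has the whole video in front of it. Each frame must be measured before the next arrives, and the redundancy between frames can be exploited only by the decoder. Waters, Sankaranarayanan and Baraniuk [1] modeled such data as a low-rank background $L$ plus a sparse foreground $S$, proposed the greedy algorithm SpaRCS, and stated a theorem on its geometric convergence. Three kinds of measurement operator arise in this problem.

**Dense sensing:** Every measurement involves the whole matrix. The theorem of [1] and the later guarantees [2, 3, 4] address operators of this kind.

**Frame-by-frame sensing with random masks:** Each column is measured by its own Gaussian or $\pm1$ matrix, as in a single-pixel camera.

**Frame-by-frame transform sampling:** A random subset of the transform coefficients of each column is observed. The video experiments of [1] use noiselets frame by frame, and dynamic MRI uses the Fourier transform [5]. Unlike in robust matrix completion, a single foreground pixel affects every coefficient of its frame.

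In each case the task is

$$\text{(P1)}\qquad\text{given }y=\mathcal A(L+S)+e,\text{ find }\widehat L,\widehat S\text{ with }\|\widehat L-L\|_F+\|\widehat S-S\|_F\le C\|e\|_2 .$$

Babu and Vaswani [6] studied both frame-by-frame settings by simulation. We know of no earlier recovery guarantee for either, even without noise.

Our contribution is an algorithm, *AnchoRS* (Anchored low-Rank and Sparse recovery), that solves (P1) for all three kinds of operator. Its guarantee has the same form as that of [1], but needs only a one-sided condition on $\mathcal A$. We prove that frame-by-frame operators meet this condition, and we give matching lower bounds on the number of measurements. The price is computational: each iteration solves a semidefinite program.

## 2 Background

**Restricted isometries:** Theorem 3.3 of [1] assumes a restricted isometry constant $\delta_{4K}\le0.075$, a rank-restricted isometry constant $\delta^*_{4r}\le0.04$, a $K$-sparse $S$, and uniformly bounded singular vectors for $L$. It asserts

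$$\|L-\widehat L_k\|_F\le0.479\|L-\widehat L_{k-1}\|_F+0.470\|S-\widehat S_{k-1}\|_F+6.68\|e\|_2, \tag{1}$$

and a similar bound for $S$. A compressive frame-by-frame operator annihilates some matrix with a single nonzero column. Thus $\delta_1^*\ge1$, and the hypothesis fails.

The statement also needs repair. (The proceedings abstract of [1] describes the convergence as empirical.) Let $N_1=N_2=n$ and $L_0=\mathbf 1\mathbf 1^T/n$.

- *SpaRCS need not obey (1).* Take $\mathcal A$ to be the identity, $r=K=1$, $L=L_0$, and $S$ a single entry equal to 3. Then $\widehat L_1$ is a best rank-one approximation of $L+S$, so it lies within distance 1 of $L+S$. Hence $\|L-\widehat L_1\|_F\ge2$, whereas (1) gives $1.889$.
- *Two separate isometries suffice for no algorithm.* Let $S_0$ be diagonal with entries $\pm n^{-1/2}$ and trace zero. Choose $\mathcal A$ with $\|\mathcal A X\|_2^2=\|X\|_F^2+2\langle X,L_0\rangle\langle X,S_0\rangle$. Then $\delta_{4n},\delta_4^*\le4/\sqrt n$, but $\mathcal AL_0=\mathcal AS_0$.
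- *The support of $S$ must be spread out.* This is familiar from robust PCA [7, 8]; see Proposition 3.8(a).

**Recovery algorithms:** Write $n=\max(N_1,N_2)$ and let $\kappa$ be the condition number of $L$. For dense random operators, Wright et al. [2] prove exact recovery from $O((rn+K)\log^2n)$ measurements when $S$ is random. Zhang, Wang and Gu [3] obtain geometric convergence from $O((rn+K)\log n)$ Gaussian measurements, for a corruption fraction $O(1/(\mu r\kappa))$ and $K=O(N_1N_2/(\mu r\kappa)^2)$. Tanner and Vary [4] state guarantees under a restricted isometry property for sums, with $K=O(N_1N_2/(\mu r)^2)$.

The frame-by-frame theory concerns $S=0$. Alternating methods [9, 10] use on the order of $nr\max(r,\log(1/\epsilon))$ measurements for accuracy $\epsilon$, times powers of $\kappa$ and $\mu$. The convex estimator of Lee, Srinivasa, Junge and Romberg [11] avoids $\kappa$, but its error bound does not vanish with the noise. Transform sampling with $S=0$ is matrix completion, whose optimal noiseless sample size was recently established [12, 13].

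**Borrowed ideas:** The mixed norm used below comes from [11], atomic norms from [14], and pruning from [15, 16]. The proof of Theorem 3.5 is in the spirit of the small-ball method [17]. The proof of Theorem 3.6 compares level sets as Haviv and Regev do [18]. It charges the corrections at all scales to one convex potential, a device that Burstein, Iosevich and Krause [19] apply to subsampled Fourier matrices with the entropy as potential. Our second potential, the log-determinant, was used in online learning by Christiano [20].

**Notation:** The operator and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$, and $\|H\|_{1\to2}$ is the largest column norm. For pairs, $\|(D,\Delta)\|_F^2=\|D\|_F^2+\|\Delta\|_F^2$. We write $P_U$ for projection onto a subspace, $\operatorname{lev}(U)=\|P_U\|_{1\to2}^2$ for its largest leverage, and $P_\Gamma$ for restriction to a set of entries. The letters $C,c$ denote positive absolute constants.

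## 3 AnchoRS: CS recovery without restricted isometry

Divide the columns into $J$ consecutive blocks of equal size. Dense sensing will correspond to $J=1$ and frame-by-frame sensing to $J=N_2$. Fix $\mu\ge1$, $\alpha\ge1/\min(N_1,N_2)$, and $K=JK_0\le N_1N_2$, with $K_0$ a positive integer.

**Definition 3.1 (Signal model)** *A set of entries is admissible if it has at most $\alpha N_1$ elements in each column, $\alpha N_2$ in each row, and $K_0$ in each block. We assume that $S$ has admissible support. We assume that the column and row spaces of $L$ lie in subspaces $U,V$ of dimension at most $r$, with*

$$\operatorname{lev}(U)\le\mu r/N_1,\qquad\operatorname{lev}(V)\le b:=\mu r/N_2 .$$

The uniformly bounded matrices of [1] satisfy this with $\mu=\mu_B$. The decoder knows the parameters but not $U$ or $V$.

For transform sampling, the decoder is also given the transform $\Phi\in\mathbb R^{N_0\times N_1}$, with $\Phi^T\Phi=I$, and a bound $a\ge\operatorname{lev}(\Phi U)$, $a>0$. In all other cases, take $\Phi=I$, $N_0=N_1$ and $a=\mu r/N_1$. Put $N=N_0+N_2$.

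### 3.1 Algorithm

Let $\|\cdot\|_\Sigma$ be the norm whose unit ball is the convex hull of the *atoms*, the matrices with unit Frobenius norm and admissible support. The mixed norm is

$$\|W\|_{\rm mix}=\min\{\|Z\|_F:\ W=ZH,\ \|H\|_{1\to2}\le1\}.$$

Directly from this definition,

$$\|BW\|_{\rm mix}\le\|B\|\,\|W\|_{\rm mix},\qquad\|ZH\|_{\rm mix}\le\|Z\|_F\|H\|_{1\to2}. \tag{2}$$

For any estimate $\widehat L$ we have $L=\widehat LP_V+(L-\widehat L)P_V$. Each true frame is therefore a combination of the estimated frames with small coefficients, up to a remainder of small mixed norm. The convex function

$$h_b(X\mid\widehat L)=\min_{\|H\|_{1\to2}\le1}\big\|b^{-1/2}X-\widehat LH\big\|_{\rm mix}$$

measures how nearly $X$ has this form. The penalty *anchored at* $(\widehat L,\widehat S)$ is

$$g(X,Y)=\max\Big\{\frac{\|X-\widehat L\|_*}{\sqrt{2r}},\ \frac{\|Y-\widehat S\|_\Sigma}{\sqrt2},\ h_b(X\mid\widehat L),\ h_a\big((\Phi X)^T\mid(\Phi\widehat L)^T\big)\Big\}.$$

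> **Algorithm 1:** AnchoRS, with isometry constant $\gamma$ and tolerance $\tau$
>
> Initialization: $\widehat L_0\leftarrow0$, $\widehat S_0\leftarrow0$, $\lambda\leftarrow4/\gamma$
>
> **for** $k=1,2,\dots$ **do**
>
> 1. Anchoring: form $g$ at $(\widehat L_{k-1},\widehat S_{k-1})$.
> 2. Estimation: find $(X,Y)$ minimizing $g(X,Y)^2+\lambda^2\|y-\mathcal A(X+Y)\|_2^2$ to within $\tau^2$.
> 3. Pruning: in Frobenius norm, let $\widehat L_k$ be a nearest matrix to $X$ of rank at most $r$, and $\widehat S_k$ a nearest matrix to $Y$ with admissible support.
>
> **end**

The algorithm reuses the same measurements throughout and does not need the noise level. Its iterates need not be incoherent.

### 3.2 Performance guarantees

The errors that the algorithm can make are described by the norm

$$\mathcal G(D,\Delta)=\max\Big\{\frac{\|D\|_*}{\sqrt{2r}},\ \frac{\|\Delta\|_\Sigma}{\sqrt2},\ \frac{\|P_{U^\perp}D\|_{\rm mix}}{\sqrt b},\ \frac{\|P_{V^\perp}(\Phi D)^T\|_{\rm mix}}{\sqrt a}\Big\}.$$

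**Definition 3.2 (Anchored lower isometry)** *The operator $\mathcal A$ satisfies ALI$(\gamma)$ at $(U,V)$ if $\|\mathcal A(D+\Delta)\|_2\ge\gamma$ for every pair in*

$$\mathcal C=\{(D,\Delta):\ \|(D,\Delta)\|_F=1,\ \mathcal G(D,\Delta)\le8\}.$$

The third term of $\mathcal G$ prevents the part of $D$ outside $U$ from concentrating on a few frames. This excludes the matrices responsible for $\delta_1^*\ge1$. The next lemma shows that the computable penalty $g$ controls $\mathcal G$, although $\mathcal G$ depends on the unknown subspaces.

**Lemma 3.3** *Let $g$ be anchored at $(\widehat L,\widehat S)$, where $\operatorname{rank}\widehat L\le r$ and $\widehat S$ has admissible support. Put $d=\|(\widehat L-L,\widehat S-S)\|_F$.*

*(a) We have $g(L,S)\le d$, and $\mathcal G(X-L,Y-S)\le g(X,Y)+d$ for all $X,Y$.*

*(b) If $\alpha\mu r\le10^{-7}$, then $\|D+\Delta\|_F\ge0.9$ for all $(D,\Delta)\in\mathcal C$.*

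**Theorem 3.4 (Convergence guarantee for AnchoRS)** *Let $(L,S)$ obey Definition 3.1, let $\mathcal A$ satisfy ALI$(\gamma)$ at $(U,V)$, and let $y=\mathcal A(L+S)+e$ with $e$ arbitrary. Define*

$$\xi=\sqrt{2r}\,\|\mathcal A^*e\|+\sqrt2\max_{\Gamma\text{ admissible}}\|P_\Gamma\mathcal A^*e\|_F,\qquad\eta=\min\Big\{\frac{4\|e\|_2}\gamma,\frac{16\xi}{\gamma^2}\Big\}.$$

*Then the errors $d_k=\|(\widehat L_k-L,\widehat S_k-S)\|_F$ satisfy*

$$d_k\le\tfrac12d_{k-1}+\eta+\tfrac12\tau .$$

Summing the recursion gives

$$d_k\le2^{-k}\|(L,S)\|_F+\frac8\gamma\|e\|_2+\tau. \tag{3}$$

The next three results supply operators to which (3) applies. **All three assume $\alpha\mu r\le10^{-7}$.**

**Theorem 3.5 (Random masks)** *Let $\mathcal A$ take $m=p/J$ measurements $m^{-1/2}\langle A_{l,i},X^{(l)}\rangle$ of each block $X^{(l)}$. Let the entries of the $A_{l,i}$ be independent standard Gaussians or independent random signs. Fix $U$. If*

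$$p\ge C\Big(\min(J,\mu)\,rN+K\log\frac{eN_1N_2}K+J\log J\Big), \tag{4}$$

*then with probability at least $1-2e^{-cm}$, ALI$(1/2)$ holds at $(U,V)$ for every $V$ allowed by Definition 3.1. If $J\le\mu$, it holds for all allowed $U$ simultaneously.*

**Theorem 3.6 (Transform sampling)** *Let $J=N_2$ and $\phi=\max_{ij}\Phi_{ij}^2$. Let $\mathcal A(X)=\rho^{-1/2}P_\Omega(\Phi X)$, where $\Omega$ contains each entry independently with probability $\rho$. Fix $U$ and $V$. If*

$$\rho\ge C\,(a+b+K_0\phi\log N)\log N, \tag{5}$$

*then ALI$(1/30)$ holds at $(U,V)$ with probability at least $1-N^{-10}$.*

In both theorems, $S$ and $e$ may be chosen after $\mathcal A$ is drawn. ALI is also implied by the joint form of restricted isometry, which rules out the second example of Section 2.

**Proposition 3.7** *Suppose that $\big|\|\mathcal A(X+Y)\|_2^2-\|X+Y\|_F^2\big|\le\frac14\|(X,Y)\|_F^2$ whenever $\operatorname{rank}X\le Cr$ and $Y$ is $CK$-sparse. Then ALI$(1/2)$ holds at every allowed $(U,V)$.*

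All proofs are in the Appendix.

**Phase transition:** The following lower bounds locate the transition up to constants.

**Proposition 3.8** *Assume that $\mu>1$ and that $N_1/r$ and $N_2/(\mu r)$ are integers.*

*(a) If $\alpha\ge1/(\mu r)$ and $K\ge N_2$, two distinct pairs in the model have the same sum.*

*(b) Suppose an operator takes $p/J$ linear measurements of each block, with $p<\frac12\min(J,\mu)rN_1$. Then a fixed matrix $L$ in the model is not identifiable, even when $S=0$ is known.*

*(c) In Theorem 3.5, let $J=N_2$ and $K_0\le\alpha N_1$. With probability at least $0.9$, a decoder with error at most $C_0\|e\|_2$ for all $S$ and $e$ can exist only if $m\ge c(C_0)K_0\log(eN_1/K_0)$.*

*(d) In Theorem 3.6, let $\Phi$ be square and $\rho\le\min(\frac12,\frac14b\log N_1)$. Let $u$ span a line obeying both leverage bounds on $U$ strictly. Then, for a fixed $v$, the matrix $uv^T$ is in the model and, with probability at least $1-e^{-\sqrt{N_1}}$, is not identifiable.*

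The remaining term of (5) is matched by a theorem of Błasiok et al. [21]. If $\min(K_0,N_1/K_0)>\log^CN_1$, a random subset of Walsh–Hadamard rows of expected size $cK_0\log K_0\log(N_1/K_0)$ has a nonzero $K_0$-sparse vector in its kernel with high probability. Changing the signs of the columns does not affect this.

**Computational cost:** The estimation step is a semidefinite program of polynomial size. First, $\|W\|_{\rm mix}\le t$ exactly when some positive semidefinite matrix $\begin{pmatrix}P&W\\W^T&Q\end{pmatrix}$ has $\operatorname{tr}P\le t$ and all $Q_{jj}\le t$.

Second, admissible sets are the integral flows in a network with layers source, blocks, columns, rows and sink. The convex hull $\mathcal P$ of their indicators is therefore cut out by $0\le x_{ij}\le1$ and the caps of Definition 3.1, rounded down. We have $\|\Delta\|_\Sigma\le1$ exactly when $\sum\Delta_{ij}^2/x_{ij}\le1$ for some $x\in\mathcal P$, since both convex bodies have support function $\max_\Gamma\|P_\Gamma Z\|_F$.

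The objective value at $(0,0)$ gives an a priori bound on the variables. The ellipsoid method thus reaches the tolerance in time polynomial in the input size and $\log(1/\tau)$. Pruning takes one SVD and one maximum-weight flow with weights $Y_{ij}^2$.

## 4 Applications

Throughout this section, $\alpha\mu r\le10^{-7}$.

**Video compressive sensing:** Take $J=N_2\le N_1$. The last term of (4) is then absorbed, and (3) holds with

$$m\ge C\Big(\mu r\frac{N_1}{N_2}+K_0\log\frac{eN_1}{K_0}\Big)$$

masks per frame. Both terms are necessary, by Proposition 3.8(b,c). Fast transforms cost additional logarithms.

**Corollary 4.1** *Let $F$ be orthogonal or unitary, with $|F_{ij}|^2\le2/N_1$. Multiply every frame by the same random sign pattern, apply $F$, and keep each coefficient independently with probability $m/N_1$, scaled by $\sqrt{N_1/m}$. Fix $U$ and $V$. If*

$$m\ge C\Big(r+\mu r\frac{N_1}{N_2}+K_0\log N\Big)\log N,$$

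*then with probability at least $1-2N^{-10}$, (3) holds for all $S$ and $e$, with $\gamma=1/50$ and $a=C(r+\log N)/N_1$.*

For the Walsh–Hadamard transform with $N_1\ge N_2$ and $N_1^\epsilon\le K_0\le\min(N_1^{1-\epsilon},\alpha N_1)$, this count is optimal up to a factor depending on $\epsilon$. This follows from Proposition 3.8(d) and [21].

**Hyperspectral compressive sensing:** An instrument that mixes bands within $J$ groups is covered by Theorem 3.5. For $N_1\ge N_2$, (4) and Proposition 3.8(b) show that grouping multiplies the cost of the low-rank part by $\Theta(\min(J,\mu))$. At $J=1$, all pairs in the model are recovered from $O(rN+K\log(eN_1N_2/K))$ measurements, and $K$ may be of order $N_1N_2/(\mu r)$.

**Parameter mismatch:** Only upper bounds on $r,\mu,\alpha,K$ are used. If the data are $L+S+R$ for a fixed residual $R$, replace $e$ by $e+\mathcal AR$. Both random models satisfy $\mathbb E\|\mathcal AR\|_2^2=\|R\|_F^2$. With probability at least $0.99$, the bound (3) therefore grows by at most $C\|R\|_F$.

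**Random noise:** Suppose the masks are Gaussian and $e\sim\mathcal N(0,\sigma^2I)$ is independent of them. Given $e$, the entries of $\mathcal A^*e$ are independent centered Gaussians, with variance $\|e^{(l)}\|_2^2/m$ on block $l$. Since $m\ge\log J$, the Gaussian estimates in Appendix C give

$$\mathbb E\,\xi\le C\sigma\sqrt{rN+K\log(eN_1N_2/K)}.$$

Thus the noise term in Theorem 3.4 is of the same order for every $J$.

## 5 Conclusion

Geometric convergence with constant noise amplification does not require a restricted isometry. A lower bound on $\mathcal A$ over a set determined by the true subspaces suffices, and frame-by-frame operators satisfy it at the rates found above.

The constants are far from practical, and an iteration of AnchoRS is much more expensive than one of SpaRCS. It remains open whether truncated SVDs and thresholding alone can attain these rates.

## Appendix: Proofs

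### A. Proof of Lemma 3.3

(a) The matrix $L-\widehat L$ has rank at most $2r$, so $\|L-\widehat L\|_*\le\sqrt{2r}\,d$. The matrix $S-\widehat S$ is a sum of two matrices with disjoint admissible supports, so $\|S-\widehat S\|_\Sigma\le\sqrt2\,d$. With the triangle inequality, this handles the first two terms in both claims.

For the third term, $H=b^{-1/2}P_V$ has $\|H\|_{1\to2}\le1$, and $b^{-1/2}L-\widehat LH=(L-\widehat L)H$. Hence $h_b(L\mid\widehat L)\le d$.

Next, $P_{U^\perp}L=0$. So for every $H$ with $\|H\|_{1\to2}\le1$,

$$b^{-1/2}P_{U^\perp}(X-L)=P_{U^\perp}(b^{-1/2}X-\widehat LH)+P_{U^\perp}(\widehat L-L)H .$$

By (2), the mixed norm of the left side is at most $h_b(X\mid\widehat L)+d$.

The fourth term is treated identically, since $(\Phi L)^T$ has column space in $V$ and row space in $\Phi U$.

(b) Let $\Gamma$ be admissible, and write $D_j$ for column $j$ of $D$. Then $(P_UD)_{ij}^2\le(\mu r/N_1)\|D_j\|_2^2$. The column cap gives $\|P_\Gamma P_UD\|_F^2\le\alpha\mu r$.

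Write $P_{U^\perp}D=ZH$ with $\|Z\|_F\le8\sqrt b$ and $\|H\|_{1\to2}\le1$. Each entry of $ZH$ is bounded by the norm of the corresponding row of $Z$. The row cap gives $\|P_\Gamma(ZH)\|_F^2\le\alpha N_2\cdot64b=64\alpha\mu r$.

Thus $\|P_\Gamma D\|_F\le9\sqrt{\alpha\mu r}$ for every admissible $\Gamma$. Since $\|\Delta\|_\Sigma\le8\sqrt2$,

$$\|D+\Delta\|_F^2\ge1-2|\langle D,\Delta\rangle|\ge1-144\sqrt{2\alpha\mu r}\ge0.81.\qquad\blacksquare$$

### B. Proof of Theorem 3.4

Let $(X,Y)$ be the output of step 2. Put $d=d_{k-1}$, $(D,\Delta)=(X-L,Y-S)$, $z=\mathcal A(D+\Delta)$ and $g=g(X,Y)$. Comparing the objective with its value at $(L,S)$ and using Lemma 3.3(a),

$$g^2+\lambda^2\|e-z\|_2^2\le d^2+\lambda^2\|e\|_2^2+\tau^2. \tag{6}$$

We claim that

$$\max(g,\lambda\|z\|_2)\le d+2\eta+\tau. \tag{7}$$

If $\eta=\lambda\|e\|_2$, this follows from (6) and the triangle inequality. If $\eta=\lambda^2\xi$, use $\langle e,z\rangle\le\xi\,\mathcal G(D,\Delta)\le\xi(g+d)$. Expanding (6) then gives $(g-\eta)^2+\lambda^2\|z\|_2^2\le(d+\eta)^2+\tau^2$, which implies (7).

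If $\mathcal G(D,\Delta)\le8\|(D,\Delta)\|_F$, then ALI gives $\|(D,\Delta)\|_F\le\|z\|_2/\gamma=\lambda\|z\|_2/4$. Otherwise Lemma 3.3(a) gives $\|(D,\Delta)\|_F\le(g+d)/8$. In both cases,

$$\|(D,\Delta)\|_F\le(d+2\eta+\tau)/4 .$$

Since $L$ and $S$ are candidates in the pruning step, $d_k\le2\|(D,\Delta)\|_F$. ∎

### C. Proof of Theorem 3.5

We use Talagrand's comparison inequality in tail form [22, Theorems 8.5.5 and 8.6.1]. Let $\mathcal Y$ be a bounded Euclidean set containing $0$. Let $(\zeta_Y)$ be a centered process with $\zeta_0=0$ and $\|\zeta_Y-\zeta_{Y'}\|_{\psi_2}\le M\|Y-Y'\|_F$. Then, with probability at least $1-2e^{-u^2}$,

$$\sup_{\mathcal Y}|\zeta_Y|\le CM\Big(w(\mathcal Y)+u\sup_{\mathcal Y}\|Y\|_F\Big). \tag{8}$$

Here $w(\mathcal Y)=\mathbb E\sup_{\mathcal Y}\langle\Xi,Y\rangle$, with $\Xi$ standard Gaussian.

We also use two standard Gaussian estimates. First, $\mathbb E\|\Xi\|\le\sqrt{2N}$. Second, the largest norm among $q$ standard Gaussian vectors of dimension at most $n$, independent or not, has mean at most $\sqrt n+\sqrt{2\log q}$.

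*Step 1: reweighting.* For $(D,\Delta)\in\mathcal C$, put $Z=D+\Delta$ and $x_l=\|Z^{(l)}\|_F/\|Z\|_F$, so that $\sum_lx_l^2=1$. Let $\Lambda$ be the $N_2\times N_2$ diagonal matrix equal to $x_l$ on block $l$. Define

$$f(Y)=\frac1m\sum_{l,i}|\langle A_{l,i},Y^{(l)}\rangle| .$$

By Cauchy–Schwarz, $\|\mathcal AZ\|_2\ge f(Z\Lambda)$. For both distributions, $\mathbb E|\langle A_{l,i},Y^{(l)}\rangle|\ge\|Y^{(l)}\|_F/\sqrt2$; for signs this is the sharp Khintchine inequality. So Lemma 3.3(b) gives

$$\mathbb Ef(Z\Lambda)\ge\sum_lx_l\|Z^{(l)}\|_F/\sqrt2=\|Z\|_F/\sqrt2\ge0.6 .$$

Let $\mathcal Y$ consist of $0$ and all these matrices $Z\Lambda$, over all allowed $V$. If $J\le\mu$, let $U$ vary too. Every element has norm at most $\sqrt2$.

The increments of $\zeta=f-\mathbb Ef$ are sums of independent centered terms, and the $(l,i)$ term has $\psi_2$ norm at most $C\|(Y-Y')^{(l)}\|_F/m$. Hence (8) applies with $M=C/\sqrt m$.

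*Step 2: the sparse part of the width.* For an atom $B$ we have $\sum_lx_l\|B^{(l)}\|_F\le1$. So $\langle\Xi,B\Lambda\rangle$ is at most the largest norm of $K_0$ entries of $\Xi$ from one block. There are $J\binom{N_1N_2/J}{K_0}$ such choices. Since $\|\Delta\|_\Sigma\le8\sqrt2$,

$$\mathbb E\sup\langle\Xi,\Delta\Lambda\rangle\le C\sqrt{K_0\log(eN_1N_2/K)+\log J}.$$

*Step 3: the low-rank part.* If $J\le\mu$, use $\|D\Lambda\|_*\le\|D\|_*\le8\sqrt{2r}$. This contributes at most $C\sqrt{rN}$.

If $J>\mu$, split $D$ along $U$. Write $P_{U^\perp}D=Z'H$ with $\|Z'\|_F\le8\sqrt b$ and $\|H\|_{1\to2}\le1$. Then

$$\|P_{U^\perp}D\Lambda\|_*\le\|Z'\|_F\|H\Lambda\|_F\le8\sqrt b\,\|\Lambda\|_F=8\sqrt{\mu r/J},$$

which contributes at most $C\sqrt{\mu rN/J}$. Also $\langle\Xi,P_UD\Lambda\rangle\le\max_l\|P_U\Xi^{(l)}\|_F$, whose mean is at most $\sqrt{rN_2/J}+\sqrt{2\log J}$.

In either case,

$$w(\mathcal Y)^2\le C\big(\min(1,\mu/J)\,rN+K_0\log(eN_1N_2/K)+\log J\big).$$

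Under (4), taking $u=c\sqrt m$ in (8) gives $\sup|\zeta_Y|\le0.1$. Thus $\|\mathcal AZ\|_2\ge1/2$. ∎

### D. Proof of Theorem 3.6

Put $\theta=\sqrt{a+b}$ and $\Theta=\theta^2+K_0\phi\log N$. A *scale* is a number $t\in[N^{-2},1]$ that is an integer power of two.

We will approximate $\Phi(D+\Delta)$ entrywise at each scale by a matrix with a short description, and then take a union bound over descriptions. Nothing before Step 4 depends on $\Omega$.

*Step 1: greedy approximation.* Let $\mathcal K$ be a compact convex set. Let $\Psi$ be convex and continuously differentiable near $\mathcal K$, with Bregman divergence

$$B(x,x')=\Psi(x)-\Psi(x')-\langle\nabla\Psi(x'),x-x'\rangle.$$

Suppose finitely many linear functionals $f_{ij}$ satisfy

$$B(x,x')\ge\tfrac12f_{ij}(x-x')^2\qquad(x,x'\in\mathcal K), \tag{9}$$

and that they all vanish at a starting point $x_0\in\mathcal K$.

A *run* toward a target $x\in\mathcal K$ starts at $x'=x_0$ and visits the scales in decreasing order. At scale $t$, as long as some index $(i,j)$ and sign $\varepsilon$ satisfy $\varepsilon f_{ij}(x-x')>t$, it replaces $x'$ by a minimizer $x''$ of $B(\cdot,x')$ on

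$$\{v\in\mathcal K:\ \varepsilon f_{ij}(v-x')\ge t\}.$$

Ties are broken by a fixed rule. The update is therefore determined by $x'$ and $(i,j,\varepsilon,t)$, without knowledge of $x$.

The constraint set contains $x$. First-order optimality gives

$$B(x,x')-B(x,x'')-B(x'',x')=\langle\nabla\Psi(x'')-\nabla\Psi(x'),x-x''\rangle\ge0 .$$

By (9), each update lowers $B(x,\cdot)$ by at least $t^2/2$. If there are $n_t$ updates at scale $t$, then

$$\sum_tn_tt^2\le2B(x,x_0). \tag{10}$$

We call $B(x,x_0)$ the *budget* of the run. At the end of scale $t$, all $|f_{ij}(x-x')|\le t$.

*Step 2: three kinds of run.* Fix $(D,\Delta)\in\mathcal C$. Write

$$Z=\Phi(D+\Delta)=D_0+R+\Phi\Delta,\qquad R=P_{(\Phi U)^\perp}\Phi DP_{V^\perp}.$$

Then $\|D_0\|_F\le1$, and $D_0$ lies in $T=\{X:P_{(\Phi U)^\perp}XP_{V^\perp}=0\}$.

With $W=\Phi P_{U^\perp}D$ we have $R=W-WP_V$. So (2) gives $\|R\|_{\rm mix}\le8\sqrt b+\sqrt b\le9\theta$. In the same way, $\|R^T\|_{\rm mix}\le9\theta$.

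Regard the row indices $i$ and the column indices $j$ as disjoint sets, with $N$ elements in all. The two factorizations give vectors $z_u,h_u$ such that

$$R_{ij}=9\theta\langle z_i,h_j\rangle=9\theta\langle z_j,h_i\rangle,\qquad\sum_i\|z_i\|_2^2\le1,\quad\sum_j\|z_j\|_2^2\le1,\quad\|h_u\|_2\le1 .$$

The norm $(\sum_j\|\Delta_j\|_1^2)^{1/2}$ is at most $\sqrt{K_0}$ on atoms. Hence $\sum_j\|\Delta_j\|_1^2\le128K_0$.

Give each index $u$ a *weight* $w_u$. This is the smallest power of two that is at least $N^{-1/2}$, at least $\|z_u\|_2$, and, if $u$ is a column, at least $\|\Delta_u\|_1/\sqrt{128K_0}$. Then $w_u\le1$ and $\sum_uw_u^2\le16$.

**(i) One run for $D_0$.** Let $\mathcal K$ be the unit ball of $T$, with $x_0=0$, $f_{ij}(X)=X_{ij}$ and $\Psi=\theta^2\|X\|_F^2/2$. The projection of a coordinate matrix onto $T$ has squared norm at most $a+b$, so (9) holds. The budget is at most $\theta^2/2$.

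**(ii) Runs for $R$.** For each possible weight $s$, let $I_s=\{u:w_u\ge s\}$. The *cells*

$$\{(i,j):w_i=s\le w_j\},\qquad\{(i,j):w_j=s<w_i\}$$

partition the entries as $s$ varies. Each cell gets one run. Its set $\mathcal K$ consists of the positive semidefinite matrices indexed by $I_s$ with diagonal entries at most 1. Take $x_0=0$ and

$$f_{ij}(X)=9\theta sX_{ij}\quad\text{for }(i,j)\text{ in the cell},\qquad\Psi(X)=-4(9\theta s)^2\log\det(I+X).$$

For a cell of the first type, the target is the Gram matrix of the following vectors: $z_i/s$ for rows of weight $s$, zero for the other rows in $I_s$, and $h_j$ for columns in $I_s$. It lies in $\mathcal K$, and $f_{ij}$ takes the value $R_{ij}$ on it. For the second type, exchange rows and columns.

To check (9), let $P=I+X$ and let $H$ be symmetric. The second derivative of $-\log\det$ at $P$ in direction $H$ is

$$\|P^{-1/2}HP^{-1/2}\|_F^2\ge\frac{H_{ij}^2}{P_{ii}P_{jj}}\ge\frac{H_{ij}^2}4 .$$

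Taylor's formula gives (9). For the target $X$, the budget is

$$4(9\theta s)^2\big(\operatorname{tr}X-\log\det(I+X)\big)\le324\,\theta^2s^2|I_s|.$$

Since $\sum_ss^2|I_s|\le\frac43\sum_uw_u^2$, these budgets total at most $C\theta^2$.

**(iii) One run for each column of $\Phi\Delta$.** Let $\mathcal K$ be the set of probability vectors $q=(q^+,q^-)\in\mathbb R^{2N_1}$ with all coordinates at least $1/(4N_1)$. Start at the uniform vector. With $\omega=\sqrt{512K_0\phi}$, take

$$f_{ij}(q)=w_j\sqrt{512K_0}\,\big(\Phi(q^+-q^-)\big)_i,\qquad\Psi(q)=\omega^2w_j^2\sum_nq_n\log q_n .$$

The vector $v=\Delta_j/(w_j\sqrt{512K_0})$ has $\|v\|_1\le1/2$. Add $(1-\|v\|_1)/(2N_1)$ to each coordinate of its positive and negative parts. This gives a target in $\mathcal K$ on which $f_{ij}$ equals $(\Phi\Delta)_{ij}$.

Since $|f_{ij}(q-q')|\le\omega w_j\|q-q'\|_1$, Pinsker's inequality gives (9). The budget is at most $\omega^2w_j^2\log(2N_1)$.

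The budgets of all the runs total at most $C\Theta$.

*Step 3: descriptions.* Stop every run at the end of scale $t$. For each entry, add the current values of its three functionals. The resulting matrix $Q_t$ satisfies

$$\max_{ij}|Z_{ij}-(Q_t)_{ij}|\le3t. \tag{11}$$

Let $\beta=\max(9\theta,\omega)$. Form a word that first lists the pairs $(u,w_u)$ with $\beta w_u>t$. It then lists, in order, all updates made at scales at least $t$. An update is recorded by its kind (i, ii or iii), entry, sign and scale. The alphabet has at most $N^2+\frac32N^4\le N^5$ symbols.

This word and $t$ determine $Q_t$. Indeed, consider a run of kind (ii) with $\beta s\le t$, or of kind (iii) with $\beta w_j\le t$. Its target values are at most $t$ in magnitude, so it has made no update and contributes zero. For every other run, the listed weights determine its set, potential and functionals. The kind and entry of an update identify its run, so all updates can be replayed. In particular, the empty word gives $Q_t=0$.

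Let $\ell_t$ be the length of the word. Summing geometric series and using (10),

$$\sum_tt^2\ell_t\le\frac43\beta^2\sum_uw_u^2+\frac43\sum_{\rm runs}\sum_tn_tt^2\le C\Theta. \tag{12}$$

*Step 4: the union bound.* For a fixed set $E$ of entries, $\mathbb E\exp(-|\Omega\cap E|)\le\exp(-\rho|E|/2)$. Hence

$$\Pr\{|\Omega\cap E|<\rho|E|/2-20\ell\log N\}\le N^{-20\ell}.$$

Let $E_t$ be the set of entries where $|Q_t|>4t$. As $(D,\Delta)$ ranges over $\mathcal C$, words of length $\ell$ produce at most $N^{5\ell}$ such sets at each scale. There are at most $N^2$ scales, and $E_t$ is empty when $\ell_t=0$. So, outside an event of probability at most $N^2\sum_{\ell\ge1}N^{-15\ell}\le N^{-10}$, every pair in $\mathcal C$ satisfies

$$|\Omega\cap E_t|\ge\rho|E_t|/2-20\ell_t\log N\qquad\text{for all scales }t. \tag{13}$$

By (11), $\{|Z|>7t\}\subseteq E_t\subseteq\{|Z|>t\}$. For $0\le x\le\sqrt2$,

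$$\sum_tt^2\mathbf 1_{x>t}\le\tfrac43x^2,\qquad\sum_tt^2\mathbf 1_{x>7t}\ge\frac{x^2}{196}-N^{-4}.$$

For the second inequality, the largest scale below $x/7$ is at least $x/14$ if it exists. If it does not, then $x\le14N^{-2}$.

Multiply (13) by $t^2$, sum over $t$, and use (12):

$$\frac43\|P_\Omega Z\|_F^2\ge\frac\rho2\Big(\frac{\|Z\|_F^2}{196}-N^{-2}\Big)-C\Theta\log N .$$

Lemma 3.3(b) gives $\|Z\|_F^2\ge0.81$, and $N^{-2}\le b\le\Theta$. Under (5), it follows that

$$\|\mathcal A(D+\Delta)\|_2^2\ge0.0015-\frac{C\Theta\log N}\rho\ge\frac1{900}.\qquad\blacksquare$$

### E. Remaining proofs

**Proposition 3.7.** Take $C=240^2$ and $(D,\Delta)\in\mathcal C$. Split $D=\sum_{i\ge0}D_i$ into groups of $Cr$ singular values, and $\Delta=\sum_{i\ge0}\Delta_i$ into groups of $CK$ entries, both in decreasing order of magnitude. Comparing each group with the preceding one gives

$$\sum_{i\ge1}\|D_i\|_F\le\frac{\|D\|_*}{\sqrt{Cr}}\le0.05,\qquad\sum_{i\ge1}\|\Delta_i\|_F\le\frac{\|\operatorname{vec}\Delta\|_1}{\sqrt{CK}}\le\frac{\|\Delta\|_\Sigma}{\sqrt C}\le0.05 .$$

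By Lemma 3.3(b), $\|D_0+\Delta_0\|_F\ge0.8$. Therefore

$$\|\mathcal A(D+\Delta)\|_2\ge\sqrt{0.64-0.25}-0.1\sqrt{1.25}>\tfrac12.\qquad\blacksquare$$

**Proposition 3.8.** Let $v_1,\dots,v_r$ be the indicators of the first $r$ disjoint intervals of $N_2/(\mu r)$ columns. Their span has leverage $b$.

(a) Let $L=\mathbf 1v_1^T$, and obtain $L'$ by negating its first row. The leverages of the row and column spaces are unchanged, and $L-L'$ has admissible support. The pairs $(L,0)$ and $(L',L-L')$ have the same sum.

(b) Let the columns of $Z_0\in\mathbb R^{N_1\times r}$ indicate disjoint sets of $N_1/r$ rows. Since $\mu>1$, the matrix $Z[v_1\cdots v_r]^T$ is in the model for all $Z$ near $Z_0$. It meets only $\lceil J/\mu\rceil$ blocks. These supply at most $2p/\min(J,\mu)<rN_1$ linear equations in $Z$, so $Z_0$ is not determined.

(c) Take $L=0$. Applying the guarantee to $y=\mathcal AS=\mathcal AS'+\mathcal A(S-S')$ gives $\|S-S'\|_F\le C_0\|\mathcal A(S-S')\|_2$. In particular, $m\ge K_0$.

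There are at least $(N_1/4K_0)^{K_0/2}$ unit $K_0$-sparse vectors at mutual distance at least 1 [23, Lemma 10.12]. Place them in the first frame. By Markov's inequality, with probability at least $0.9$, at least half of their images lie in the ball of radius $\sqrt{20}$ in $\mathbb R^m$. Comparing volumes gives $\frac12(N_1/4K_0)^{K_0/2}\le(1+9C_0)^m$. Together with $m\ge K_0$, this proves the claim.

(d) This is the coupon-collector argument of [24]. Take $v=v_1$. A given coefficient index is unobserved in all $1/b$ frames supporting $v$ with probability $(1-\rho)^{1/b}\ge e^{-2\rho/b}\ge N_1^{-1/2}$. Some index $i$ is therefore missed with probability at least $1-e^{-\sqrt{N_1}}$. Adding to $u$ a small multiple of row $i$ of $\Phi$ then preserves both the leverage bounds and the measurements. ∎

**Corollary 4.1.** Let $\Phi$ be $F$ with its columns multiplied by the random signs. In the complex case, stack the real and imaginary parts. Then $\Phi^T\Phi=I$ and $\phi\le2/N_1$.

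In an orthonormal basis of $U$, the projection of a row of $\Phi$ has the form $B\varepsilon$. Here $\varepsilon$ is the sign vector, $\|B\|_F^2\le r\phi$ and $\|B\|^2\le\phi$. The variable $\|B\varepsilon\|_2-\|B\|_F$ has $\psi_2$ norm at most $C\|B\|$ [22, Theorem 6.3.2]. A union bound gives $\operatorname{lev}(\Phi U)\le C(r+\log N)/N_1$ with probability at least $1-N^{-10}$. Theorems 3.6 and 3.4 now prove the real case.

In the complex case, apply Theorem 3.6 with $\rho=m/(2N_1)$. At least one part of a complex coefficient is then selected with probability at most $m/N_1$. We can thus couple the samples so that the complex sample contains the real one. The change of normalization reduces $\gamma$ by a factor $\sqrt2$, and $1/(30\sqrt2)>1/50$. ∎
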